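\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\head}[1]{\medskip\noindent\textbf{\emph{#1}}}

\begin{document}
\title{Private Variable-Length Coding with Non-zero Leakage:\\
The Optimal Length up to a Logarithmic Term for Keys of Size at Least $|\mathcal X|$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lossless variable-length compression of useful data $Y$ when the encoder and decoder share a key of size $M$ and the codeword leaks $\epsilon$ bits about correlated private data $X$ on a finite alphabet $\mathcal X$. The known upper and lower bounds on the average length can differ in their leading term. For every source with $H(Y)<\infty$, every $M\geq|\mathcal X|$ and every $0<\epsilon\leq H(X)$, we determine the optimal length, through a convex program, within $O(\log(2+(1+H(Y))/\epsilon))$ bits. This gap does not depend on the alphabet sizes. If in addition $\epsilon\geq 1+\log(1+H(Y))$, a closed formula is accurate to $7$ bits.

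For the achievability, we replace the two-part construction by a code that announces a short list containing $Y$ and encrypts the position of $Y$ in the list. For keys of arbitrary size, we determine the trade-off up to absolute constants in both length and leakage. Lastly, for zero leakage, finite alphabets and $M\geq 2|\mathcal X|$, we determine the optimal length within $\log\log|\mathcal X|+O(1)$ bits.
\end{abstract}

\section{Introduction}
An encoder must describe a random variable (RV) $Y$ to a user without error. The codeword $C$ travels over a public channel, where an adversary reads it in order to learn about a private RV $X$ that is correlated with $Y$. The encoder and the user hold a uniform key $W$ with $M$ values. We ask for the smallest average codeword length $\LL(M,\epsilon)$ under the constraint $I(C;X)=\epsilon$, and for its counterpart $\LL^b(M,\epsilon)$ under $I(C;X)\leq\epsilon$.

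The case $X=Y$ and $\epsilon=0$ is the cipher system of Shannon \cite{shannon}. In \cite{sbp}, the zero-leakage problem is posed for a general pair $(X,Y)$, and a two-part code is introduced. It sends $X$ under a one-time pad, followed by an RV $U$ that is independent of $X$ and determines $Y$ together with $X$. In \cite{sp}, compression is compared under several secrecy measures. In \cite[Theorem~2]{zero}, optimizing the second part gives
\begin{align}\label{mec}
\LL(|\mathcal X|,0)\leq \min_{U:\ I(U;X)=0,\ H(Y|U,X)=0}H(U)+1+\ceil{\log|\mathcal X|}.
\end{align}
The minimum is a minimum entropy coupling problem \cite{cgv,compton,sy}. In \cite{cache}, it is approached within $1.22$ bits by a greedy algorithm. A journal treatment of two-part codes with zero and non-zero leakage is given in \cite{journal}. In a different setting, the design of padding that hides the size of encrypted data is treated as a rate-distortion problem in \cite{reed,liu}.

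The closest work to ours is that of Zamani, Oechtering and Skoglund \cite{source}, who formulate the problems $\LL$ and $\LL^b$. Their main result \cite[Theorem~1]{source} states that for $0\leq\epsilon\leq H(X)$,
\begin{align}\label{old}
\LL(|\mathcal X|,\epsilon)\leq\sum_{x}H(Y|X=x)+\epsilon+h\!\left(\frac{\epsilon}{H(X)}\right)+1+\ceil{\log|\mathcal X|},
\end{align}
where $h$ is the binary entropy function, and it gives two more bounds in terms of the alphabet sizes. Both \eqref{mec} and \eqref{old} spend $\log|\mathcal X|$ bits on delivering $X$, which the user does not need. Moreover, \eqref{old} never falls below its value at $\epsilon=0$.

In this work we replace \eqref{old} by upper and lower bounds that match. Let $R(\epsilon)$ be the least mean of an integer RV $J$ with $J\geq\log\frac1{P_Y(Y)}$ and $I(X;J)\leq\epsilon$. Theorem~\ref{main} shows that for $H(Y)<\infty$, $M\geq|\mathcal X|$ and $0<\epsilon\leq H(X)$,
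\begin{align*}
\LL(M,\epsilon)=\max\{R(\epsilon),\,H(Y|X)+\epsilon\}+O\!\left(\log\Big(2+\frac{1+H(Y)}{\epsilon}\Big)\right),
\end{align*}
with explicit absolute constants. Thus, for fixed $\epsilon>0$, the ratio of the bounds tends to one as $H(Y)\to\infty$, uniformly over all sources. Two examples show that the earlier bounds miss this leading term, and the second shows that a term $\log(1/\epsilon)$ is unavoidable in the error. We also find the worst-case zero-leakage length for given alphabet sizes within two bits when $|\mathcal X|\leq M<|\mathcal Y|$ (Theorem~\ref{card}), and we treat arbitrary key sizes (Theorem~\ref{allkeys}) and perfect privacy (Theorem~\ref{perfect}). When $M=|\mathcal X|$ and $\epsilon=0$, our bounds match in the worst case but not for each source.

\section{System Model and Problem Formulation}
Let $(X,Y)\sim P_{XY}$, where $m=|\mathcal X|\geq2$ is finite, $\mathcal Y$ is finite or countable, and $H(Y)<\infty$. All entries of $P_X$ and $P_Y$ are positive. Logarithms are in base two, $a^+=\max\{a,0\}$, and $\imath(y)=-\log P_Y(y)$. The key $W$ is uniform on $\{0,\ldots,M-1\}$ and independent of $(X,Y)$.

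A code consists of a randomized encoder, which maps $(X,Y,W)$ to a word $C$ in a prefix-free subset of $\{0,1\}^*$, and a decoder $\mathcal D$ with $\PP(\mathcal D(C,W)=Y)=1$. Access to $X$ and local randomness are also used by the code that proves \eqref{old}. Encoders without access to $X$ are covered in Remark~\ref{blind}. As in \cite{source}, the \emph{length} of a code is $\max_w\E[\,|C|\mid W=w]$ and its \emph{leakage} is $I(C;X)$. The design problems are
\begin{align*}
\LL(M,\epsilon)=\inf_{\text{codes}:\ I(C;X)=\epsilon}\text{length},\qquad
\LL^b(M,\epsilon)=\inf_{\text{codes}:\ I(C;X)\leq\epsilon}\text{length},
\end{align*}
where $\inf\emptyset=\infty$.

Call an integer RV $J$, jointly distributed with $(X,Y)$, \emph{admissible} if $J\geq\imath(Y)$ almost surely. One can think of $J$ as the length of a Shannon codeword after random padding. Define
\begin{align}\label{R}
R(\epsilon)=\inf\{\E J:\ J\text{ is admissible},\ I(X;J)\leq\epsilon\}.
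\end{align}

\begin{remark}\label{convex}\normalfont
Mutual information is convex in the channel, so \eqref{R} is a convex program in $P_{J|XY}$. The function $R$ is convex and non-increasing, and $R\geq H(Y)$. For finite $\mathcal Y$ the program has finitely many variables, since $J$ can be truncated at $\ceil{\max_y\imath(y)}$.
\end{remark}

\section{Main Results}
We begin with four lemmas, whose proofs are in Appendix~A. The first one confines $Y$ to a list of at most $M$ symbols without revealing anything about $X$, and it uses few lists.

\begin{lemma}\label{lists}
Let $Y$ take $K$ values, and let the integers $r,M$ satisfy $\operatorname{rank}(P_{XY})\leq r\leq M<K$. There is an RV $U$ such that $X-Y-U$ is a Markov chain, $I(U;X)=0$, each distribution $P_{Y|U=u}$ is supported on at most $M$ symbols, and
\begin{align*}
|\mathcal U|\leq\ceil{\frac{K-r+1}{M-r+1}}.
\end{align*}
\end{lemma}

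For $M=r$, this is the extreme point structure of perfectly private mechanisms found in \cite{rg}. Similar counts of fractional coordinates are used in consensus division \cite{consensus}. What we need is the division by $M-r+1$: for $M\geq2r$, the list and the position in it together take only $O(K)$ values.

A \emph{cipher with $N$ outputs} is a randomized map from $(Y,W)$ to a set of size $N$ such that the output and $W$ determine $Y$. It is \emph{private} if its output is independent of $X$.

\begin{lemma}\label{cipher}
(a) If $Y$ takes $K\leq M$ values, there is a private cipher with at most $2K$ outputs.

(b) Under the assumptions of Lemma~\ref{lists}, there is a private cipher with at most $M\ceil{\frac{K-r+1}{M-r+1}}\leq\frac{2KM}{M-r+1}$ outputs.

(c) Let $M\geq m$ and $\kappa\geq1$. Let $J\geq0$ be an integer RV jointly distributed with $(X,Y)$, and let the sets $B_j\subseteq\mathcal Y$ satisfy $\PP(Y\in B_J)=1$ and $\sum_{j\geq0}|B_j|2^{-j}\leq\kappa$. Then some code has leakage $I(X;J)$ and length
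$\E J+\ceil{\log\frac{2\kappa M}{M-m+1}}$.
\end{lemma}

The factor $M/(M-m+1)$ is large when $M=m$. The next lemma removes this obstacle by exchanging a little leakage for a larger key.

\begin{lemma}\label{key}
For $M'\geq M\geq1$ and $\epsilon\geq0$, we have $\LL^b\big(M,\epsilon+\log\frac{M'}{M}\big)\leq\LL^b(M',\epsilon)$.
\end{lemma}

The last lemma reduces the equality constraint to the bounded one.

\begin{lemma}\label{exact}
For $M\geq1$ and $0\leq\epsilon\leq H(X)$, we have $\LL^b(M,\epsilon)\geq H(Y)$ and
\begin{align*}
\max\{\LL^b(M,\epsilon),H(Y|X)+\epsilon\}\leq\LL(M,\epsilon)\leq\max\{\LL^b(M,\epsilon),H(Y|X)+\epsilon\}+2.
\end{align*}
\end{lemma}

We now state the main result. It includes the key size $M=|\mathcal X|$ of \eqref{old}.

\begin{theorem}\label{main}
Let $M\geq m$, $\epsilon>0$ and $S=2+\frac2\epsilon+\frac{6H(Y)}{\epsilon^2}$. Then
\begin{align}
R(\epsilon)-2\log S-5\leq\LL^b(M,\epsilon)&\leq R(\epsilon)+\log S+5,\label{m1}\\
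H(Y)\leq R(\epsilon)&\leq H(Y)+\frac{H(Y)}{2^\epsilon-1}+1.\label{m2}
\end{align}
If also $\epsilon\leq H(X)$, then with $\Phi(\epsilon)=\max\{R(\epsilon),H(Y|X)+\epsilon\}$,
\begin{align}\label{m3}
\Phi(\epsilon)-2\log S-5\leq\LL(M,\epsilon)\leq\Phi(\epsilon)+\log S+7.
\end{align}
Finally, if $1+\log(1+H(Y))\leq\epsilon\leq H(X)$, then
\begin{align}\label{m4}
0\leq\LL(M,\epsilon)-\max\{H(Y),H(Y|X)+\epsilon\}\leq7.
\end{align}
\end{theorem}
\begin{proof}
See Appendix~A, where the result is deduced from Theorem~\ref{param} below and the convexity of $R$.
\end{proof}

The next theorem compares $\LL^b$ with $R$ at slightly different leakages. Its error terms do not involve $H(Y)$.

\begin{theorem}\label{param}
Let $M\geq1$ and $\epsilon\geq0$. If $0\leq\eta\leq\epsilon$ and $M_\eta=\lfloor2^\eta M\rfloor\geq m$, then
\begin{align}\label{up}
\LL^b(M,\epsilon)\leq R(\epsilon-\eta)+2+\ceil{\log\frac{M_\eta}{M_\eta-m+1}}.
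\end{align}
For $M\geq m$ and $\eta>0$, the fraction in \eqref{up} is at most $1/(1-2^{-\eta})$. Furthermore, for every $M\geq 1$ and every integer $k\geq0$,
\begin{align}\label{low}
\LL^b(M,\epsilon)\geq R\big(\epsilon+(k+2)2^{-k}\big)-k-1.
\end{align}
\end{theorem}
\begin{proof}
See Appendix~A. The upper bound combines Lemmas~\ref{cipher} and~\ref{key}. The lower bound turns the codeword length of any code into an admissible RV.
\end{proof}

We turn to bounds in terms of the alphabet sizes, which form the remaining part of \cite[Theorem~1]{source}.

\begin{theorem}\label{card}
Let $n=|\mathcal Y|$ be finite, and let the integers $r,M$ satisfy $\operatorname{rank}(P_{XY})\leq r\leq M<n$. Then
\begin{align}\label{c1}
\LL(M,0)\leq\ell:=\ceil{\log\left(M\ceil{\frac{n-r+1}{M-r+1}}\right)},
\end{align}
and $\LL(M,\epsilon)\leq\max\{\ell,H(Y|X)+\epsilon\}+2$ for $0\leq\epsilon\leq H(X)$. Conversely, for all $2\leq m\leq M<n$, some source with $|\mathcal X|=m$ and $|\mathcal Y|=n$ has
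\begin{align}\label{c2}
\LL(M,0)\geq\log\frac{M(n-m+1)}{M-m+1}.
\end{align}
Hence \eqref{c1} with $r=m$ is within two bits of the worst case.
\end{theorem}
\begin{proof}
See Appendix~A.
\end{proof}

For $M=r=m$, \eqref{c1} has the same order as the two-part bounds. For $M\geq2r$, it is at most $\ceil{\log n}+2$, so the term $\log|\mathcal X|$ disappears. We now compare our results with \eqref{mec} and \eqref{old} in two examples.

\begin{example}\normalfont
Let $X$ be a fair bit and let $N\geq2$. If $X=0$, then $Y$ is a fixed symbol. If $X=1$, then $Y$ is uniform on $2^N$ other symbols. In \eqref{R} we may map all values of $J$ below $N+1$ to $1$ and all other values to $N+1$. Only $p=\PP(J=N+1|X=0)$ is then free. For $0<\epsilon\leq1$, let $p_\epsilon\in[0,1)$ solve $h(\frac{1+p}{2})-\frac12h(p)=\epsilon$. Then $R(\epsilon)=1+\frac{1+p_\epsilon}{2}N$, and \eqref{m3} gives
\begin{align*}
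\LL(2,\epsilon)=\frac{1+p_\epsilon}{2}\,N+O\Big(\log\frac N\epsilon\Big).
\end{align*}
The coefficient of $N$ decreases from $1$ to $\frac12$ as $\epsilon$ grows. In contrast, \eqref{old} is $N+O(1)$ and the lower bound $H(Y|X)+\epsilon$ is $N/2+O(1)$ throughout this range.
\end{example}

\begin{example}\label{hard}\normalfont
Let $Y$ be uniform on $\{1,\ldots,2K\}$. Let $X=Y$ if $Y\leq K$ and $X=0$ otherwise. Then $m=K+1$, and $R(\epsilon)=\ceil{\log2K}$ for all $\epsilon\geq0$. Let $M\geq m$ and $s=M-m+1$. We show in Appendix~A that
\begin{align}\label{e1}
\LL^b(M,\epsilon)\geq\log2K-\log(14\epsilon+4s/M).
\end{align}
For $0\leq\epsilon\leq1$, the fraction in \eqref{up} with $\eta=\epsilon$ is at most $1/\max\{s/M,\epsilon/2\}$. With Lemma~\ref{exact}, this gives
\begin{align*}
\LL(M,\epsilon)=\log K+\log\frac{1}{\epsilon+s/M}+O(1),
\end{align*}
uniformly in $K$, $M\geq m$ and $\epsilon\in[0,1]$. So the last term of \eqref{up} is attained up to a constant, and the error in \eqref{m3} must grow like $\log(1/\epsilon)$. For $M=m$ and fixed $\epsilon\in(0,1]$, the optimum is $\log K+O(1)$. The right-hand sides of \eqref{mec} and \eqref{old} both exceed $2\log K$.
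\end{example}

\begin{remark}\label{blind}\normalfont
Suppose that the randomized encoder sees only $(Y,W)$. Then \eqref{m1}, \eqref{m2} and Theorem~\ref{param} hold with the same proofs once the constraint $X-Y-J$ is added to \eqref{R}. Indeed, the ciphers of Lemma~\ref{cipher} do not use $X$, and the RVs $J$ built in the proofs of \eqref{m2} and \eqref{low} satisfy this constraint. The bound \eqref{c1} holds unchanged.
\end{remark}

\head{Bounds for an arbitrary key size:}
When $M<m$, the content of the codeword may have to leak in addition to its length. For an admissible $J$, let $\jmath=\log\frac{P(X|Y,J)}{P(X|J)}$ be the information density of $X$ and $Y$ given $J$. Define
\begin{align*}
R_M(\epsilon)=\inf\big\{\E J:\ J\text{ is admissible},\ I(X;J)+\E(\jmath-\log M)^+\leq\epsilon\big\}.
\end{align*}
This function describes the trade-off up to absolute constants in length and in leakage.

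\begin{theorem}\label{allkeys}
For every $M\geq1$ and $\epsilon\geq0$,
\begin{align*}
\LL^b(M,\epsilon+2)\leq R_M(\epsilon)+3\qquad\text{and}\qquad R_M(\epsilon+3)\leq\LL^b(M,\epsilon)+1.
\end{align*}
\end{theorem}
\begin{proof}
For the first inequality we use homophonic substitution \cite{jkm} and random binning. Fix $J$ feasible for $R_M(\epsilon)$. The encoder draws $J$ independently of $W$. Condition on $J=j$, let $q$ denote the conditional law, and let $K=K_j$ be the support size of $Y$ under $q$. If $K\leq M$, use Lemma~\ref{cipher}(a).

If $K>M$, give each $y$ its own set of $\ceil{Kq(y)}$ labels, and let $A$ be a uniformly chosen label of $Y$. There are at most $2K$ labels. Take $b=\ceil{2K/M}$ bins with $M$ positions each, so that $bM\leq3K$, and place the labels by a uniformly random injection. The encoder outputs the bin $U$ of $A$, and the position of $A$ plus $W$ modulo $M$. The second part is independent of $(X,U)$. For a fixed injection, the leakage under $q$ is therefore
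\begin{align*}
I_q(X;U)\leq\log b-H_q(U|X)=\E_q\log\big(b\,q(U|X)\big).
\end{align*}
Two distinct labels share a bin with probability $\frac{M-1}{bM-1}\leq\frac1b$. Hence the $q(\cdot|x)$-mass of the bin of a label $a$ has mean at most $q(a|x)+1/b$. Also, $q(A|X)\leq2^{\jmath}/K$. By Jensen's inequality, some injection has leakage at most
\begin{align*}
\E_q\log\big(1+3\cdot2^{\jmath}/M\big)\leq2+\E_q(\jmath-\log M)^+.
\end{align*}
In both cases there are at most $3K_j$ outputs, and $\sum_jK_j2^{-j}\leq2$ by \eqref{kraftB} in Appendix~A. By Kraft's inequality, the pairs ($j$, output) can be given prefix-free words of length $j+3$. This code has length $\E J+3$ and leakage $I(X;J)+I(X;C|J)\leq\epsilon+2$.

For the second inequality, take a code of length $\alpha$ and leakage at most $\epsilon$. Define $\Delta$ and $J$ by \eqref{delta} in Appendix~A with $k=0$, and put $C'=(C,\Delta)$. As shown there, $J$ is admissible, $\E J\leq\alpha+1$ and $I(X;C')\leq\epsilon+2$. Since $J$ is a function of $C'$, the RV $\gamma=\log\frac{P(X|C')}{P(X|J)}$ satisfies $\E\gamma=I(X;C'|J)$ and $\E2^{-\gamma}\leq1$. Each value $c'$ is compatible with at most $M$ values of $Y$, one for each key. Summing over triples of positive probability,
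\begin{align*}
\E2^{\jmath-\gamma}=\sum_{c',y,x}P(c')\,P(y|x,c')\,P(x|y,j(c'))\leq\sum_{c'}P(c')\,M=M.
\end{align*}
Thus $\E2^{(\jmath-\log M)^+-\gamma}\leq\E2^{-\gamma}+\frac1M\E2^{\jmath-\gamma}\leq2$. Jensen's inequality gives
\begin{align*}
I(X;J)+\E(\jmath-\log M)^+\leq I(X;J)+I(X;C'|J)+1=I(X;C')+1\leq\epsilon+3,
\end{align*}
so $J$ is feasible for $R_M(\epsilon+3)$.
\end{proof}

\head{Zero leakage:}
A code with zero leakage keeps this property when $P_X$ is changed, so all mixtures of the distributions $P_{Y|X=x}$ matter. Let $n=|\mathcal Y|$ be finite, and for $k=0,\ldots,n$ define
\begin{align*}
G(k)=\min_{\pi}\ \max_{A\subseteq\mathcal Y:\,|A|\leq k}\ \sum_x\pi(x)P_{Y|X}(A|x),
\end{align*}
where $\pi$ ranges over the distributions on $\mathcal X$. As a minimum of concave non-decreasing sequences, $G$ is concave and non-decreasing, with $G(0)=0$ and $G(n)=1$. Hence $Q(k)=G(k)-G(k-1)$ is a non-increasing distribution on $\{1,\ldots,n\}$. Restricting $\pi$ to point masses would give the greatest lower bound in majorization order that is used for couplings in \cite{cgv}.

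\begin{theorem}\label{perfect}
Let $\mathcal Y$ be finite. Then $\LL(M,0)\geq H(Q)$ for every $M\geq1$, and for $M\geq m$,
\begin{align*}
\LL(M,0)\leq H(Q)+\log\frac{M}{M-m+1}+\log(\ceil{\log m}+1)+5.
\end{align*}
In particular, for $M\geq2m-2$ the bounds differ by at most $\log(\ceil{\log m}+1)+6$ bits.
\end{theorem}
\begin{proof}
Take a code with zero leakage and a set $\mathcal S$ of at most $k\leq n$ codewords. For every $x$,
\begin{align*}
\PP(C\in\mathcal S)=\PP(C\in\mathcal S|X=x)\leq\frac1M\sum_wP_{Y|X}(\mathcal D(\mathcal S,w)|x).
\end{align*}
Averaging over the minimizing $\pi$ gives $\PP(C\in\mathcal S)\leq G(k)$. So the ordered codeword probabilities $p_1\geq p_2\geq\cdots$ have partial sums no larger than those of $Q$. Since $\log(1/p_k)$ is non-decreasing in $k$, we get $H(C)\geq\sum_kQ(k)\log(1/p_k)\geq H(Q)$. The length of the code is at least $H(C)$, which proves the lower bound.

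For the upper bound, let $k_j=|\{k:Q(k)\geq2^{-j}\}|$ for $j\geq0$. Then
\begin{align}\label{kj}
\sum_jk_j2^{-j}\leq2,\qquad\sum_j\big(1-G(k_j)\big)=\sum_kQ(k)\ceil{\log\tfrac1{Q(k)}}\leq H(Q)+1.
\end{align}
Let $b^j$ be a vertex that minimizes $\sum_yb_y$ over the polytope
\begin{align*}
\Big\{b\in[0,1]^{\mathcal Y}:\ \sum_yP_{Y|X}(y|x)\,b_y\geq G(k_j)\text{ for all }x\Big\}.
\end{align*}
By the minimax theorem, $G(k)$ is the maximum of $\min_x\sum_yP_{Y|X}(y|x)b_y$ over $b\in[0,1]^{\mathcal Y}$ with $\sum_yb_y\leq k$. Hence $\sum_yb^j_y\leq k_j$. As a vertex, $b^j$ has at most $m$ coordinates in $(0,1)$. Put $t=\ceil{\log m}$ and
\begin{align*}
B_j&=\{y:b^j_y\geq1/t\},& F(j)&=(G(k_j)-1/t)^+&&\text{for }j<t,\\
B_j&=\{y:b^j_y>0\},& F(j)&=G(k_j)&&\text{for }j\geq t.
\end{align*}
Then $P_{Y|X}(B_j|x)\geq F(j)$ for all $x$ and $j$. The sequence $F$ is non-decreasing and eventually equals one. We have $|B_j|\leq tk_j$ for $j<t$ and $|B_j|\leq k_j+m$ for $j\geq t$. So \eqref{kj} gives $\sum_j|B_j|2^{-j}\leq2t+2$.

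We construct $J$ successively for $j=0,1,\ldots$, with $F(-1)=0$. Suppose that $\PP(J<j|X=x)=F(j-1)$. The event that $Y\in B_j$ and $J$ is still unassigned has conditional probability at least $F(j)-F(j-1)$. On this event, set $J=j$ with the probability, depending on $x$, that makes $\PP(J=j|X=x)=F(j)-F(j-1)$. The resulting $J$ is independent of $X$ and satisfies $Y\in B_J$. By \eqref{kj}, $\E J=\sum_j(1-F(j))\leq H(Q)+2$. Lemma~\ref{cipher}(c) with $\kappa=2t+2$ completes the proof.
\end{proof}

\begin{remark}\normalfont
Two questions remain open here. First, for $M=m$ and $\epsilon=0$, Theorem~\ref{perfect} leaves a gap of order $\log m$, and \eqref{mec} can be the better upper bound. Theorem~\ref{main} likewise loses its accuracy when $\log(1/\epsilon)$ is comparable to the length itself. Second, we have not shown that the dependence on $H(Y)$ of the error in \eqref{m3} is necessary.
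\end{remark}

\section*{Appendix A}

\head{Proof of Lemma~\ref{lists}:}
Let $s=M-r+1$. Let $\mathcal V$ be the space of all $z\in\mathbb R^K$ for which $\sum_yP_{Y|X}(y|x)z_y$ does not depend on $x$. The matrix $P_{Y|X}$ has rank at most $r$ and maps the all-one vector $\mathbf 1$ to the all-one vector. Hence $\mathbf1\in\mathcal V$, and $\mathcal V$ has codimension at most $r-1$.

\emph{Claim.} Let $v\in\mathcal V$ be non-negative with more than $M$ positive coordinates. Then there is $z\in\mathcal V$ with $0\leq z\leq v$ that has at most $M$ positive coordinates and satisfies $z_y=v_y>0$ for at least $s$ values of $y$.

To prove the claim, consider the polytope $\Pi=\{z\in\mathcal V:0\leq z\leq v\}$. Call a coordinate of a point $z\in\Pi$ \emph{full} if $z_y=v_y>0$ and \emph{fractional} if $0<z_y<v_y$. Both $0$ and $v$ are vertices of $\Pi$, so a path of edges leads from $0$ to $v$. The vertex $0$ has no full coordinate, and $v$ has more than $M\geq s$. Let $z$ be the first vertex on the path with at least $s$ full coordinates. Let $z'$ be its predecessor and $\bar z=(z+z')/2$.

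Every full coordinate of $\bar z$ is full in $z'$, so there are at most $s-1$ of them. Suppose that $\bar z$ had at least $r+1$ fractional coordinates. The vectors $d\in\mathcal V$ supported on them would form a space of dimension at least two, and $\bar z\pm d\in\Pi$ for all small such $d$. This is impossible for a point on an edge. Hence $\bar z$ has at most $(s-1)+r=M$ positive coordinates. The support of $z$ lies in that of $\bar z$, which proves the claim.

Start from $v=\mathbf1$, and replace $v$ by $v-z$ as long as $v$ has more than $M$ positive coordinates. Each step removes at least $s$ coordinates from the support, so there are at most $\ceil{(K-M)/s}$ steps. Together with the final $v$, this writes $\mathbf1=\sum_uz^u$ with at most $1+\ceil{(K-M)/s}=\ceil{(K-r+1)/s}$ terms. Each term is a non-negative vector of $\mathcal V$ with at most $M$ positive coordinates. Set $P_{U|XY}(u|x,y)=z^u_y$. Since $z^u\in\mathcal V$, the probability $P_{U|X}(u|x)$ does not depend on $x$.

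\head{Proof of Lemma~\ref{cipher}:}
(a) Label the values of $Y$ by $0,\ldots,K-1$. If $M<2K$, output $Y+W$ modulo $M$. If $M\geq2K$, draw a private $V$ uniformly from $[0,1)$ and output
\begin{align*}
2Y+\lfloor2K(W+V)/M\rfloor\pmod{2K}.
\end{align*}
The second term is uniform on $\{0,\ldots,2K-1\}$, so the output is independent of $(X,Y)$. This term exceeds $\lfloor2KW/M\rfloor$ by $0$ or $1$. After subtracting $\lfloor2KW/M\rfloor$ modulo $2K$, the decoder holds $2Y$ or $2Y+1$ and recovers $Y$.

(b) Draw $U$ as in Lemma~\ref{lists}, independently of $W$. Let $A\in\{0,\ldots,M-1\}$ be the position of $Y$ in the list of $U$, and output $(U,A+W\bmod M)$. The second part is uniform and independent of $(X,U)$, so the cipher is private. The stated inequality follows from $\ceil a\leq2a$ for $a\geq1$.

(c) Let $s=M-m+1$ and $\lambda=\ceil{\log(2\kappa M/s)}$. The encoder draws $J$ from $P_{J|XY}$, independently of $W$. Given $J=j$, the RV $Y$ takes at most $|B_j|$ values and the joint distribution has rank at most $m$. Apply (a), or (b) with $r=m$, to this conditional source. The cipher has at most $2|B_j|M/s$ outputs. Since $\sum_j(2|B_j|M/s)2^{-j-\lambda}\leq1$, the pairs ($j$, output) can be given prefix-free words of length $j+\lambda$. The codeword determines $J$, and $I(C;X|J)=0$. So the leakage is $I(X;J)$. The mean length is $\E J+\lambda$ for every key.

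\head{Proof of Lemma~\ref{key}:}
Take a code for key size $M'$ with leakage at most $\epsilon$. Let $V$ be uniform on $\{0,\ldots,M'-1\}$ and independent of $(X,Y,W)$. Run the code with the key $W'=W+V\bmod M'$, which is uniform. Since $V$ is independent of $X$ and $V-W'-(X,C)$ is a Markov chain,
\begin{align*}
I(X;C|V)=I(X;C)+I(X;V|C)\leq\epsilon+I(V;W')=\epsilon+\log\frac{M'}M.
\end{align*}
Fix a value $v$ for which $I(X;C|V=v)$ satisfies the same bound. This gives a code with key $W$. It uses a subset of the original keys, so its length is no larger.

\head{Proof of Lemma~\ref{exact}:}
The length of any code is at least $H(C)$. Since $(C,W)$ determines $Y$ and $W$ is independent of $(X,Y)$, we have $H(C)\geq H(C|W)\geq H(Y)$ and
\begin{align*}
H(C)\geq I(C;X)+H(C|X,W)\geq I(C;X)+H(Y|X).
\end{align*}
Together with $\LL\geq\LL^b$, this proves the lower bounds.

For the upper bound, two codes can be mixed by choosing one with an independent biased coin and sending the outcome as the first bit. The leakage is the weighted mean of the two leakages. The length is at most one plus the weighted mean of the two lengths. Let $C_1$ and $C_2$ be unencrypted Shannon codes for $Y$ and for $(X,Y)$. Their leakages are $I(X;Y)$ and $H(X)$, and each has length at most $H(Y|X)+1$ plus its leakage.

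If $\epsilon\geq I(X;Y)$, mix $C_1$ and $C_2$ to obtain leakage exactly $\epsilon$ and length at most $H(Y|X)+\epsilon+2$. If $\epsilon<I(X;Y)$, take any code with leakage at most $\epsilon$ and length $\alpha$, and mix it with $C_1$ to obtain leakage exactly $\epsilon$. The length is at most $1+\max\{\alpha,H(Y)+1\}\leq\alpha+2$.

\head{Proof of Theorem~\ref{param}:}
Let $B_j=\{y:\imath(y)\leq j\}$. Every admissible $J$ satisfies $Y\in B_J$, and
\begin{align}\label{kraftB}
\sum_{j\geq0}|B_j|2^{-j}=\sum_y2^{1-\ceil{\imath(y)}}\leq2.
\end{align}
Lemma~\ref{cipher}(c) with $\kappa=2$ shows that $\LL^b(M_\eta,\epsilon-\eta)$ is at most the right-hand side of \eqref{up}. Since $M\leq M_\eta\leq2^\eta M$, Lemma~\ref{key} gives \eqref{up}. If $M\geq m$, then $M_\eta>2^\eta m-1\geq2^\eta(m-1)$. Hence $1-(m-1)/M_\eta\geq1-2^{-\eta}$, which is the stated bound on the fraction.

To prove \eqref{low}, take a code with leakage at most $\epsilon$ and length $\alpha$, and let $T=|C|$. We start with the Kraft inequality argument of Barron \cite{barron}. Under a fixed key, different values of $Y$ use disjoint sets of codewords. Therefore
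\begin{align}\label{barron}
\E2^{\imath(Y)-T}=\frac1M\sum_w\sum_y\E[2^{-T}|Y=y,W=w]\leq1.
\end{align}
Define
\begin{align}\label{delta}
\Delta=(\ceil{\imath(Y)}-T-k)^+,\qquad J=T+k+\Delta.
\end{align}
Then $J$ is admissible. When $\Delta\geq1$, we have $\Delta\leq2^{\Delta-1}\leq2^{\imath(Y)-T-k}$. So \eqref{barron} gives $\E\Delta\leq\mu:=2^{-k}$, and $\E J\leq\alpha+k+1$. The geometric distribution maximizes entropy under this constraint on the mean. Thus
\begin{align*}
H(\Delta)\leq(1+\mu)\log(1+\mu)-\mu\log\mu\leq(k+2)\mu,
\end{align*}
where $(1+\mu)\log(1+\mu)\leq2\mu$ on $[0,1]$ by convexity. It follows that $I(X;J)\leq I(X;C,\Delta)\leq\epsilon+(k+2)2^{-k}$, which proves \eqref{low}.

\head{Proof of Theorem~\ref{main}:}
Write $H=H(Y)$. We first prove \eqref{m2}, whose left inequality is in Remark~\ref{convex}. If $H=0$, take $J=0$. Otherwise we use the additive exponential noise channel of \cite{verdu}. Let $Z$ be exponential with mean $d=H/(2^\epsilon-1)$ and independent of $(X,Y)$, and let $J=\ceil{\imath(Y)+Z}$. Then $J$ is admissible and $\E J\leq H+d+1$. The non-negative RV $\imath(Y)+Z$ has mean $H+d$, so its differential entropy is at most $\log(e(H+d))$. Hence
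\begin{align*}
I(X;J)\leq I(Y;\imath(Y)+Z)\leq\log(e(H+d))-\log(ed)=\epsilon.
\end{align*}

By \eqref{m2} and $2^{\epsilon/2}-1\geq\frac{\epsilon\ln2}{2}$,
\begin{align*}
\frac{R(\epsilon/2)-R(\epsilon)}{\epsilon/2}\leq\frac2\epsilon+\frac{4H}{\epsilon^2\ln2}\leq S.
\end{align*}
Since $R$ is convex and non-increasing, it follows that
\begin{align}\label{lip}
R(\epsilon-\eta)\leq R(\epsilon)+S\eta\quad(0\leq\eta\leq\epsilon/2),\qquad R(\epsilon+\delta)\geq R(\epsilon)-S\delta\quad(\delta\geq0).
\end{align}
Take $\eta=1/S\leq\min\{\epsilon/2,1/2\}$ in \eqref{up}. As $1-2^{-\eta}\geq\eta/2$ on $[0,1]$, \eqref{lip} gives
\begin{align*}
\LL^b(M,\epsilon)\leq R(\epsilon)+1+2+\ceil{\log2S}\leq R(\epsilon)+\log S+5.
\end{align*}
Take $k=\ceil{\log S}$ in \eqref{low}. Then $S2^{-k}\leq1$, and \eqref{lip} gives
\begin{align*}
\LL^b(M,\epsilon)\geq R(\epsilon)-(k+2)-k-1\geq R(\epsilon)-2\log S-5.
\end{align*}
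This proves \eqref{m1}, and \eqref{m3} follows from Lemma~\ref{exact}.

Finally, let $\epsilon\geq1+\log(1+H)$. Then $R(\epsilon-1)\leq H+2$, by \eqref{m2} if $H>0$ and trivially if $H=0$. Taking $\eta=1$ in \eqref{up} gives $\LL^b(M,\epsilon)\leq H+5$. Lemma~\ref{exact} now yields \eqref{m4}.

\head{Proof of Theorem~\ref{card}:}
Encoding the output of the cipher in Lemma~\ref{cipher}(b) with words of equal length gives \eqref{c1}. The bound for general $\epsilon$ follows from $\LL^b(M,\epsilon)\leq\LL(M,0)$ and Lemma~\ref{exact}.

For \eqref{c2}, let $X$ be uniform on $\{0,\ldots,m-1\}$. Let $Y=X$ if $X\geq1$, and let $Y$ be uniform on $\{m,\ldots,n\}$ if $X=0$. Under zero leakage, a codeword $c$ of positive probability occurs under every $x$. So each of the symbols $1,\ldots,m-1$ equals $\mathcal D(c,w)$ for some $w$, and at most $M-m+1$ keys decode $c$ into $\{m,\ldots,n\}$. Therefore
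\begin{align*}
P_C(c)=P_{C|X}(c|0)\leq\frac{M-m+1}{M(n-m+1)},
\end{align*}
and $H(C)$ is at least the right-hand side of \eqref{c2}. Each of the two ceilings in \eqref{c1} costs at most one bit, which gives the last statement.

\head{Proof of \eqref{e1}:}
Take a code with leakage at most $\epsilon$. For a codeword $c$ of positive probability, let $D_c=D(P_{X|C=c}\|P_X)$, so that $\E D_C\leq\epsilon$. Let $d(c)$ be the number of $x\in\{1,\ldots,K\}$ with $P_{X|C}(x|c)=0$. Then
\begin{align*}
D_c\geq-\log\Big(1-\frac{d(c)}{2K}\Big)\geq\frac{d(c)}{2K},
\end{align*}
and hence $\E d(C)\leq2K\epsilon\leq2M\epsilon$. Call $c$ bad if $P_{X|C}(0|c)<1/4$. Since $P_X(0)=1/2$, a bad $c$ has $D_c\geq1-h(1/4)>1/6$. So $\PP(C\text{ is bad})\leq6\epsilon$.

Each key $w$ contributes at most $\PP(W=w,Y=\mathcal D(c,w))=\frac1{2KM}$ to $P_C(c)$. Thus $2KP_C(c)\leq1$ for every $c$. At least $K-d(c)$ keys decode $c$ into $\{1,\ldots,K\}$, so at most $s+d(c)$ keys contribute to $\PP(C=c,X=0)$. If $c$ is not bad, this gives
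\begin{align*}
2KP_C(c)\leq8K\,\PP(C=c,X=0)\leq\frac{4(s+d(c))}{M}.
\end{align*}
Altogether, $\E[2KP_C(C)]\leq6\epsilon+4s/M+8\epsilon$. By Jensen's inequality, $H(C)\geq\log2K-\log(14\epsilon+4s/M)$, which proves \eqref{e1}.

\end{document}
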